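\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Reweighted Sampling for Semi-Infinite Linear Regression\\ and Its Optimal Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares problems with infinitely many rows are commonly made finite by drawing rows independently at random. Shustin and Avron showed that $O(M\epsilon^{-2}\ln(s_\lambda/\delta))$ rows give a $(1\pm\epsilon)$ spectral approximation with probability $1-\delta$, where $s_\lambda$ is the statistical dimension and $M$ is the mass of the leverage bound used for sampling. With the usual importance weights this cannot be improved. In this paper, we keep the sampling distribution and allow each squared weight to be corrected by a factor between $1/2$ and $3/2$. We show that, for $n$ columns,
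$O\big(M\epsilon^{-1}(\ln(s_\lambda/\delta)+\min\{\epsilon^{-1},\sqrt n\})\big)$
rows are then enough, and that in the worst case no choice of weights does better. We also find the optimal sample size for weights that may not depend on the target. The analysis uses a norm bound for Gaussian matrix series with the optimal power of the logarithm.
\end{abstract}

\section{Introduction}

Consider a ridge regression problem
\begin{equation}\label{eq:silr}
\min_{\vx\in\C^n}\ \|\mA\vx-\vb\|^2_{L_2(\Omega,d\mu)}+\lambda\|\vx\|_2^2
\end{equation}
in which the target $\vb$ and the $n$ columns of $\mA$ are functions, so that $\mA$ is a \emph{quasimatrix}. Shustin and Avron \cite{SA} call this \emph{semi-infinite linear regression} (SILR). Their general guarantee for reducing it to a finite problem \cite[Lemma 11 and Proposition 12]{SA} says that
\begin{equation}\label{eq:old}
s\ \ge\ \tfrac83\,M\epsilon^{-2}\ln(16s_\lambda/\delta)
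\end{equation}
independent rows, with importance weights, give a $(1\pm\epsilon)$ spectral approximation with probability $1-\delta$. Here $s_\lambda$ is the statistical dimension. The quantity $M$ equals $s_\lambda$ for leverage sampling, and equals the coherence when the rows are drawn from $\mu$.

Bounds of this form are standard in covariance estimation \cite{Rud,Tropp}, function approximation \cite{CM} and kernel methods \cite{AKM}. The logarithm is known to disappear when the rows are selected adaptively \cite{BSS,CNW,CDKU}. However, selection needs access to the whole domain, or to a pool of candidates that is already accurate. When the pool is random, as in \cite{BSU}, its size is again set by a bound like Eq.~\eqref{eq:old}. Better dependence on $\epsilon$ is known if only the minimizer is wanted, rather than a spectral approximation \cite{CP,CD}.

In this paper, we determine how many \emph{independent} rows have to be drawn when the weights can be chosen after the draw. The answer, up to absolute constants, is
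\begin{equation}\label{eq:new}
\frac{M}{\epsilon}\left(\ln\frac{1+s_\lambda}{\delta}+\min\Big\{\frac1\epsilon,\sqrt n\Big\}\right).
\end{equation}
Theorem~\ref{thm:main} gives the upper bound, for the same problems and sampling distributions as in \cite{SA}. It improves Eq.~\eqref{eq:old} in two ways. The logarithm no longer multiplies $\epsilon^{-2}$, and for $\epsilon<n^{-1/2}$ the sample size grows only linearly in $1/\epsilon$. Theorem~\ref{thm:lower} shows that Eq.~\eqref{eq:new} is necessary for arbitrary weights.

These weights solve a semidefinite program that involves the Gram matrix of $[\mA\ \vb]$, whereas importance weights make no use of $\vb$. We therefore consider next weights that depend on $\mA$ but not on $\vb$. For these, the optimal sample size is of order
\[
M\left(\frac1\epsilon\ln\frac{1+s_\lambda}{\delta}+\frac1{\epsilon^2}\ln\frac1\delta\right)
\]
(Theorems~\ref{thm:oblivious} and \ref{thm:lower}). So $\ln s_\lambda$ is removed from the $\epsilon^{-2}$ term in this setting too.

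The proofs reduce the sampling error to a Gaussian matrix series, and use the weights to cancel its directions of large variance. To bound what remains, we improve the logarithmic factor in a norm inequality of Bandeira, Boedihardjo and van Handel \cite{BBvH} from $\ln^{3/2}$ to $\ln^{1/2}$. That argument has nothing to do with sampling, and is given in Appendix~\ref{sec:gauss}.

\section{Sampling a Quasimatrix: Problem Statement and Examples}\label{sec:setup}

\paragraph{Notations and Basic Terminology.}
The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $t_+=\max\{t,0\}$. Spaces of matrices carry the Frobenius inner product. The letter $C$ denotes an absolute constant that may change between occurrences. The letters $g,g'$ denote standard Gaussian vectors, independent of each other and of everything else. We use the following standard facts.
\begin{enumerate}
\item[(G1)] If $x,x'$ are centered Gaussian vectors with $\mathrm{Cov}(x)\preceq\mathrm{Cov}(x')$ and $\Gamma$ is convex, then $\E\Gamma(x)\le\E\Gamma(x')$.
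\item[(G2)] If $F$ is real-valued and $v$-Lipschitz, then $\Prob(F(g)-\E F(g)>t)\le e^{-t^2/2v^2}$ for $t\ge0$.
\item[(G3)] If $F$ is a Lipschitz map between finite dimensional spaces and $\Gamma$ is convex, then $\E\Gamma(F(g)-\E F(g))\le\E\Gamma(\frac\pi2DF(g)g')$, where $DF$ is the derivative \cite[Theorem 2.2]{Pis}.
\item[(G4)] For symmetric $N\times N$ matrices, $\E\|\sum_ig_iA_i\|\le(2\ln(2N)\|\sum_iA_i^2\|)^{1/2}$ \cite[Theorem 4.1.1]{Tropp}.
\end{enumerate}

\subsection{The Sampled Problem}

We follow the setting of \cite[Section 6]{SA}. The probability measure $\mu$ has a density $p$ with respect to a reference measure $d\eta$, which is the counting measure if $\Omega$ is finite. Row $\eta$ of $[\mA\ \vb]$ is $\vz(\eta)^*$, where $\vz:\Omega\to\C^{n+1}$ is square integrable. Let $\mK=\int\vz\vz^*d\mu$ and $\lambda\ge0$, and assume that $\mK+\lambda\mI$ is invertible. The leverage function and the statistical dimension are
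\[
\tau_\lambda(\eta)=p(\eta)\,\vz(\eta)^*(\mK+\lambda\mI)^{-1}\vz(\eta),\qquad s_\lambda=\Tr\big((\mK+\lambda\mI)^{-1}\mK\big).
\]
We are given a measurable $\tilde\tau\ge\tau_\lambda$ with $M=\int\tilde\tau\,d\eta\in(0,\infty)$. The nodes $\eta_1,\dots,\eta_s$ are drawn independently from the density $p_{\tilde\tau}=\tilde\tau/M$. Leverage sampling is the case $\tilde\tau=\tau_\lambda$. Sampling from $\mu$ is the case $\tilde\tau=Mp$ with $M=\sup\tau_\lambda/p$.

Given weights $w_j$, the matrix $[\mA_\eta\ \vb_\eta]$ has rows $w_j\vz(\eta_j)^*$ and Gram matrix $\tilde\mK=\sum_jw_j^2\vz(\eta_j)\vz(\eta_j)^*$. Our goal is
\begin{equation}\label{eq:spec}
(1-\epsilon)(\mK+\lambda\mI)\preceq\tilde\mK+\lambda\mI\preceq(1+\epsilon)(\mK+\lambda\mI).
\end{equation}
Let $f$ be the objective in Eq.~\eqref{eq:silr}. Testing Eq.~\eqref{eq:spec} on $(\vx,-1)$ gives the conclusion of \cite[Lemma 11]{SA}:
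\begin{equation}\label{eq:obj}
(1-\epsilon)(f(\vx)+\lambda)\le\|\mA_\eta\vx-\vb_\eta\|_2^2+\lambda\|\vx\|_2^2+\lambda\le(1+\epsilon)(f(\vx)+\lambda)\quad\text{for all }\vx.
\end{equation}
We use weights of the form
\begin{equation}\label{eq:weights}
w_j^2=\omega_j\,\frac{p(\eta_j)}{s\,p_{\tilde\tau}(\eta_j)},\qquad\omega\in\mathcal B:=[\tfrac12,\tfrac32]^s.
\end{equation}
The importance weights of \cite{SA} correspond to $\omega_j=1$.

\subsection{Examples}

For $\omega_j=1$ the product $\epsilon^{-2}\ln s_\lambda$ is unavoidable. Let the columns of $\mA$ be the indicators of $n$ disjoint cells of equal measure, and let $\lambda$ be negligible. Then Eq.~\eqref{eq:spec} requires every cell to receive $(1\pm\epsilon)s/n$ nodes, which takes order $n\epsilon^{-2}\ln n$ draws. With free weights, it is enough that no cell is empty. In general there is no such simple repair, because $\mK$ has about $n^2$ entries and there may be far fewer weights.

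A spectral approximation is often needed when the Gram matrix is already known. In the discretization of $L_2$ norms, the columns are an orthonormal system and their Gram matrix is the identity. For random Fourier features \cite{AKM}, it is the kernel matrix. Both are covered by taking the functions in question as the columns of $[\mA\ \vb]$.

\section{Reweighting Sums of Random Matrices}\label{sec:core}

All matrices in this section are real.

\subsection{Reduction to Gaussian Coefficients}

The first step replaces the sampling error by Gaussian noise, while retaining the freedom to correct it. By duality, this freedom becomes an offset in an empirical process. We symmetrize that process as in \cite{LRS}; a related duality is used for balancing weights in \cite{HW}.

\begin{lem}\label{lem:sym}
Let $Y_1,\dots,Y_s$ be i.i.d.\ bounded random vectors in a finite dimensional real space, and let $\Gamma$ be a convex Lipschitz function on that space. Then
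\[
\E\min_{\omega\in\mathcal B}\Gamma\Big(\sum_i\omega_iY_i-s\E Y_1\Big)\le\E\min_{\|y\|_\infty\le1/8}\Gamma\Big(4\sum_i(g_i-y_i)Y_i\Big).
\]
\end{lem}

\begin{proof}
Write $\Gamma(x)=\sup_\xi\,[\langle\xi,x\rangle-\Gamma^*(\xi)]$, where $\xi$ ranges over the bounded convex domain of the conjugate $\Gamma^*$. Put $t_i=\langle\xi,Y_i\rangle$, and let $t_i'$ be defined in the same way from an independent copy of the sample. By the minimax theorem, the minimum on the left equals
\[
\sup_\xi\Big[\sum_i\big(t_i-\tfrac12|t_i|-\E t_i'\big)-\Gamma^*(\xi)\Big].
\]
With $\psi(t)=t-|t|/4$ we have $t-\frac12|t|-t'=\psi(t)-\psi(t')-\frac14(|t|+|t'|)$. Move the inner expectation outside by Jensen's inequality, and exchange $Y_i$ with its copy according to independent uniform signs $\varsigma_i$. Splitting the supremum into two halves with the same distribution bounds the left side by
\[
\E\sup_\xi\Big[2\sum_i\varsigma_i\psi(t_i)-\tfrac12\sum_i|t_i|-\Gamma^*(\xi)\Big].
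\]
Since $\psi$ is $\frac54$-Lipschitz, replacing $\psi(t_i)$ by $\frac54t_i$ does not decrease this quantity. To see this for one index, collect the other terms into $h(\xi)$. The average over $\varsigma_i$ is
\[
\tfrac12\sup_{\xi,\zeta}\big[2\psi(t_i(\xi))-2\psi(t_i(\zeta))+h(\xi)+h(\zeta)\big]\le\tfrac12\sup_{\xi,\zeta}\big[\tfrac52|t_i(\xi)-t_i(\zeta)|+h(\xi)+h(\zeta)\big],
\]
and the absolute value can be dropped by symmetry.

By the minimax theorem again, we have reached $\E F(\frac52\varsigma)$, where
$F(x)=\min_{\|y\|_\infty\le1/2}\Gamma(\sum_i(x_i-y_i)Y_i)$ is convex. Take $\varsigma=\mathrm{sign}(g)$. Then $\frac52\varsigma=\E[\beta g\mid\varsigma]$ with $\beta=\frac52\sqrt{\pi/2}<4$. Jensen's inequality and (G1) give $\E F(\frac52\varsigma)\le\E F(4g)$, as claimed.
\end{proof}

\subsection{A Linear Correction}

Fix symmetric $N\times N$ matrices $X_1,\dots,X_s$ with $\|X_i\|_F\le1$. For $x\in\R^s$ and $c>0$, define
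\[
\cA x=\sum_ix_iX_i,\qquad R_c(x)=\min_{\|y\|_\infty\le c}\|\cA(x-y)\|.
\]
The function $R_c$ is convex, $R_c(x)\le\|\cA x\|\le\|x\|_1$, and $R_{2c}(2x)=2R_c(x)$. For $v>0$ let
\[
H_v=\cA^*(\cA\cA^*+v^2I)^{-1}\cA,\qquad\text{so that }0\preceq H_v\preceq I.
\]
The correction $y=H_vx$ is a ridge version of the calibration weights of survey sampling \cite{DS}. It removes the directions in which $\cA g$ has variance much larger than $v^2$. The idea of discarding such directions before applying a refined matrix concentration inequality is due to Bansal, Jiang and Meka \cite{BJM}. Let $\varphi_c(t)=\mathrm{sign}(t)(|t|-c)_+$, applied to vectors entrywise.

\begin{lem}\label{lem:lin}
Let $B_i=\cA(I-H_v)e_i$. Then:
\begin{enumerate}
\item[(a)] $\|B_i\|_F\le\|X_i\|_F$, and $\|\sum_ix_iB_i\|_F\le v\|x\|_2$ for all $x$;
\item[(b)] $\sum_iB_i^2\preceq\sum_iX_i^2$ and $\sum_iB_i^2\preceq Nv^2I$;
\item[(c)] if $x$ is centered Gaussian with covariance at most $I$, then
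\[
\E\|\varphi_c(H_vx)\|_1\le c^{-1}e^{-c^2v^2/2}\min\Big\{N^2,\ v^{-2}\sum_i\|X_i\|_F^2\Big\}.
\]
Moreover, each entry of $H_vx$ has variance at most $v^{-2}$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\cA(I-H_v)=v^2(\cA\cA^*+v^2I)^{-1}\cA$. This is a contraction composed with $\cA$, and its singular values have the form $v^2t/(t^2+v^2)\le v$. This gives (a).

For a unit vector $u$, (G1) gives $\sum_i\|B_iu\|_2^2=\E\|(\cA(I-H_v)g)u\|_2^2\le\sum_i\|X_iu\|_2^2$. By (a), also $\sum_i\|B_iu\|_2^2=\sum_{l=1}^N\sum_i\langle B_i,e_lu^T\rangle^2\le Nv^2$. This gives (b).

Entry $i$ of $H_vx$ has variance at most $(H_v)_{ii}\le\|X_i\|_F^2/v^2$, and $\Tr H_v\le\mathrm{rank}\,\cA\le N^2$. A centered Gaussian variable $y$ of variance $\ell>0$ satisfies
$\E(|y|-c)_+\le\int_c^\infty e^{-t^2/2\ell}dt\le(\ell/c)e^{-c^2/2\ell}$.
Summing over the entries gives (c).
\end{proof}

\subsection{A Multilevel Correction}

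To keep all entries of $H_vg$ bounded we need $v^2$ of order $\ln N$, which leaves an error of order $\sqrt{N\ln N}$. To remove this logarithm we start with constant $v$, and correct the few entries that overflow in further rounds.

\begin{lem}\label{lem:multi}
$\E R_{1/16}(g)\le C\sqrt N$.
\end{lem}

\begin{proof}
Let $c_j=4^{-j}/16$ and $v_j=16\cdot8^j$, and let $g^{(0)},g^{(1)},\dots$ be independent standard Gaussian vectors. Starting from $D_0=I$, define
\[
x_j=D_jg^{(j)},\qquad y_j=H_{v_j}x_j,\qquad D_{j+1}=\mathrm{diag}\big(\mathbf 1\{|y_{j,i}|>c_j/2\}\big).
\]
Put $E_j=\E R_{c_j}(x_j)$ and $r_j=\E\|\cA(I-H_{v_j})x_j\|$. The entries of $y_j-\varphi_{c_j/2}(y_j)$ are at most $c_j/2$ in absolute value, so
\begin{equation}\label{eq:rec}
E_j\le r_j+\E R_{c_j/2}\big(\varphi_{c_j/2}(y_j)\big).
\end{equation}
Given $D_j$, the vector $\varphi_{c_j/2}(y_j)$ is an odd Lipschitz function of $g^{(j)}$, with derivative $D_{j+1}H_{v_j}D_j$ almost everywhere. By (G3) and (G1), the last term in Eq.~\eqref{eq:rec} is at most $\E R_{c_j/2}(2x_{j+1})=2E_{j+1}$. By Lemma~\ref{lem:lin}(c), it is also at most $32\cdot4^jN^2e^{-4^j/8}$. Let $J$ be the least integer with $4^J\ge32\ln(2N)$. Using the first bound for $j<J$ and the second for $j=J$ gives
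\begin{equation}\label{eq:sum}
E_0\le\sum_{j=0}^J2^jr_j+C.
\end{equation}

To bound $r_j$, let $B_i$ be as in Lemma~\ref{lem:lin} with $v=v_j$, and let $V_j=\sum_i(D_j)_{ii}B_i^2$. Corollary~\ref{cor:gauss} in Appendix~\ref{sec:gauss}, applied given $D_j$, yields
\[
r_j\le C(\E\|V_j\|)^{1/2}+Cv_j\sqrt{\ln(2N)}.
\]
We have $\|V_0\|\le Nv_0^2$. For $j\ge1$, let $\chi(t)=\min\{1,(|t|/c_j-1)_+\}$. This function is $c_j^{-1}$-Lipschitz, and
\[
(D_j)_{ii}\le\chi(y_{j-1,i}),\qquad\E[\chi(y_{j-1,i})\mid D_{j-1}]\le e^{-c_j^2v_{j-1}^2/2}=e^{-4^j/128}.
\]
Apply (G3) and (G1), given $D_{j-1}$, to $\sum_i\chi(y_{j-1,i})B_i^2$. Then use (G4) and $\sum_iB_i^4\preceq\sum_iB_i^2\preceq Nv_j^2I$. We obtain
\[
\E\|V_j\|\le Nv_j^2e^{-4^j/128}+\frac2{c_j}\E\Big\|\sum_ig_iB_i^2\Big\|\le Nv_j^2e^{-4^j/128}+\frac{2v_j}{c_j}\sqrt{2N\ln(2N)}.
\]
Hence $r_j\le C8^j\big(e^{-4^j/256}\sqrt N+N^{1/4}\sqrt{\ln(2N)}\big)$ for all $j\ge0$. Since $16^J\le C\ln^2(2N)$, Eq.~\eqref{eq:sum} gives $E_0\le C\sqrt N+CN^{1/4}\ln^{5/2}(2N)\le C\sqrt N$.
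\end{proof}

\subsection{The Deviation Bound}

Fix $0<\delta\le1/2$. For a random variable $\xi$ and a number $a\ge1$, we write
\[
\xi\lesssim a\quad\text{if}\quad\E(\xi-Ca)_+\le C\delta a
\]
for an absolute constant $C$. Such bounds can be added, and by Markov's inequality they imply $\Prob(\xi>2Ca)\le\delta$. A sufficient condition is that $\Prob(\xi>Ca+t)\le C\delta e^{-t}$ for all $t\ge0$.

\begin{prop}\label{prop:core}
Let $X_1,\dots,X_s$ be i.i.d.\ positive semidefinite $N\times N$ matrices with $\Tr X_i\le1$. Suppose that $s\|\E X_1\|\le k$ and $s\Tr\E X_1\le kd$, where $k,d\ge1$. Put $\ell=\ln(2d/\delta)$. Then
\[
\min_{\omega\in\mathcal B}\Big\|\sum_i\omega_iX_i-s\E X_1\Big\|\ \lesssim\ \min\{\sqrt k,\sqrt N\}+\ell.
\]
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:sym} to functions of the form $\Gamma(Y)=(\|Y\|-Ca)_+$. It then suffices to show that $R_{1/8}(g)\lesssim\sqrt m+\ell$ for both $m=k$ and $m=N$. For either value, set
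\[
L=\ln(2dm/\delta)\le\ell+\sqrt m,\qquad v=32\sqrt L,\qquad H=H_v,\qquad\varphi=\varphi_{1/16}.
\]
The vector $y^\circ=Hg-\varphi(Hg)$ satisfies
\begin{equation}\label{eq:split}
\|y^\circ\|_\infty\le\tfrac1{16},\qquad g-y^\circ=(I-H)g+\varphi(Hg).
\end{equation}
Let $T=\sum_i\Tr X_i\ge\sum_i\|X_i\|_F^2$. We have $\E T\le kd$ and $\min\{N^2,kd\}\le dm^2$. So Lemma~\ref{lem:lin}(c) gives
\begin{equation}\label{eq:clip}
\E\|\varphi(Hg)\|_1\le16\,dm^2e^{-2L}\le2\delta.
\end{equation}
Also, suppose $F$ is a $v$-Lipschitz function of $g$ for every value of the sample. By (G2), $\Prob(F-\E_gF>v^2+t)\le e^{-v^2/2-t}$, and therefore $F-\E_gF\lesssim L$.

\emph{The case $m=N$.} The function $F=R_{1/16}((I-H)g)$ is $v$-Lipschitz by Lemma~\ref{lem:lin}(a). By (G1) and Lemma~\ref{lem:multi}, $\E_gF\le C\sqrt N$. Eq.~\eqref{eq:split} gives $R_{1/8}(g)\le F+\|\varphi(Hg)\|_1\lesssim\sqrt N+\ell$.

\emph{The case $m=k$.} The function $F=\|\cA(I-H)g\|$ is also $v$-Lipschitz. By Lemma~\ref{lem:lin}, Corollary~\ref{cor:gauss} applies with $\sigma^2=k+\|\sum_iX_i\|$, and gives
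\[
\E_gF\le C\sigma+Cv\sqrt{\ln(2+T/k)}\le C\big(\sigma+L+\ln(2+T/k)\big).
\]
By Markov's inequality $\Prob(\ln(2+T/k)>t)\le3de^{-t}$, so $\ln(2+T/k)\lesssim\ell$.

We bound $\sigma$ by the argument of \cite{HKZ}. Let $Z=\sum_iX_i-(e-1)s\E X_1$. Lieb's theorem gives $\E\Tr e^{B+X}\le\Tr\exp(B+\log\E e^X)$ for fixed $B$ and random $X$ \cite[Corollary 3.4.2]{Tropp}. Since $\log\E e^{X_1}\preceq(e-1)\E X_1$, applying it $s$ times yields $\E\Tr e^Z\le N$. Hence $\E\Tr(e^Z-I-Z)\le(e-2)kd$, and
\[
\Prob(\lambda_{\max}(Z)>t)\le\frac{kd}{e^t-1-t}\le2kd\,e^{-t}\qquad(t\ge2).
\]
Thus $\sigma\le\sqrt{3k}+1+\lambda_{\max}(Z)_+\lesssim\sqrt k+\ell$. Altogether,
\begin{equation}\label{eq:linear}
\|\cA(g-y^\circ)\|\le F+\|\varphi(Hg)\|_1\lesssim\sqrt k+\ell,
\end{equation}
and the left side is at least $R_{1/8}(g)$.
\end{proof}

\section{Randomized Sampling with Corrected Weights}

\subsection{Weights Computed from the Gram Matrix}

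We can now prove our main result.

\begin{thm}[Improves Lemma 11 and Proposition 12 in \cite{SA}]\label{thm:main}
In the setting of Section~\ref{sec:setup}, let $0<\epsilon,\delta\le1/2$, and suppose that
\[
s\ \ge\ C\,\frac M\epsilon\left(\ln\frac{1+s_\lambda}\delta+\min\Big\{\frac1\epsilon,\sqrt n\Big\}\right).
\]
Draw $\eta_1,\dots,\eta_s$ independently from $p_{\tilde\tau}$. Choose $\omega\in\mathcal B$ in Eq.~\eqref{eq:weights} to minimize
\begin{equation}\label{eq:sdp}
\big\|(\mK+\lambda\mI)^{-1/2}(\tilde\mK-\mK)(\mK+\lambda\mI)^{-1/2}\big\|.
\end{equation}
Then Eqs.~\eqref{eq:spec} and \eqref{eq:obj} hold with probability at least $1-\delta$.
\end{thm}

\begin{proof}
Let $\mK+\lambda\mI=\mathbf L\mathbf L^*$ be the Cholesky factorization, with $\mathbf L$ lower triangular. Define $\vu=\sqrt{p/p_{\tilde\tau}}\,\mathbf L^{-1}\vz$. Where $\tilde\tau=0$ we have $p\vz=0$, and there we set $\vu=0$. Then
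\[
\|\vu\|_2^2\le M,\qquad\E\vu\vu^*=\mathbf L^{-1}\mK\mathbf L^{-*}\preceq\mI,\qquad\Tr\E\vu\vu^*=s_\lambda.
\]
The quantity in Eq.~\eqref{eq:sdp} equals $\|s^{-1}\sum_j\omega_j\vu(\eta_j)\vu(\eta_j)^*-\E\vu\vu^*\|$.

Represent a Hermitian matrix $P+iQ$ by the real symmetric matrix $\left[\begin{smallmatrix}P&-Q\\Q&P\end{smallmatrix}\right]$. This preserves the norm and positivity, and doubles the trace. Let $X_j$ represent $\vu(\eta_j)\vu(\eta_j)^*/(2M)$. Proposition~\ref{prop:core} applies with $N=2n+2$, $k=s/M$ and $d=1+s_\lambda$. So, with probability at least $1-\delta$, the minimum of Eq.~\eqref{eq:sdp} is at most
\[
\frac Ck\left(\min\{\sqrt k,\sqrt n\}+\ln\frac{1+s_\lambda}{\delta}\right).
\]
This is at most $\epsilon$ under the assumption on $s$.
\end{proof}

Since $\tilde\mK$ is linear in $\omega$, the minimization is a semidefinite program. For leverage sampling with $\lambda=0$ and constant $\delta$, Eq.~\eqref{eq:old} asks for order $n\epsilon^{-2}\ln n$ rows. Theorem~\ref{thm:main} asks for $O(n/\epsilon^2)$ rows as soon as $\epsilon\le1/\ln n$, which is the number that the method of \cite{BSS} selects adaptively. For $\epsilon\le n^{-1/2}$ it asks for $O(n^{3/2}/\epsilon)$ rows.

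Reweighting is known to restore the concentration of sparse random graphs \cite{LLV}, where the independence of the entries is available. There is also recent work on positive quadrature rules with random nodes that are exact on a given space \cite{BNT,NSU}. Applying such rules here involves the space of products of columns, which is not controlled by the leverage function. Indeed, Theorem~\ref{thm:lower} shows that no sample size depending only on $n$ and $M$ guarantees exactness.

\subsection{Weights That Do Not Depend on the Target}

In regression one usually knows $\mA$, and sees $\vb$ only at the nodes. Fix $\mA$, $\lambda$ and $\tilde\tau$. Call $\vb$ \emph{admissible} if $\mK+\lambda\mI$ is invertible and the leverage function of $[\mA\ \vb]$ is at most $\tilde\tau$. Let $s_\lambda(\mA)$ be the statistical dimension of $\mA$ alone.

\begin{thm}\label{thm:oblivious}
Let $0<\epsilon,\delta\le1/2$, and suppose that
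\[
s\ \ge\ CM\left(\frac1\epsilon\ln\frac{1+s_\lambda(\mA)}\delta+\frac1{\epsilon^2}\ln\frac1\delta\right).
\]
There is a measurable map $\omega:\Omega^s\to\mathcal B$, not depending on $\vb$, such that for every admissible $\vb$, Eqs.~\eqref{eq:spec} and \eqref{eq:obj} hold with probability at least $1-\delta$.
\end{thm}

\begin{proof}
We may assume that some $\vb$ is admissible. Let $\vu$ be as in the previous proof. Because $\mathbf L$ is lower triangular, the vector $\vu_{\mA}$ of its first $n$ entries does not depend on $\vb$. Let $X_j$ represent $\vu_{\mA}(\eta_j)\vu_{\mA}(\eta_j)^*/(2M)$, and put $k=s/M$ and $d=1+s_\lambda(\mA)$. The last column of $\vu\vu^*/M$ belongs to the class $\mathcal H$ of measurable $h:\Omega\to\C^{n+1}$ with $\|h\|_2\le1$ pointwise and $s\E\|h\|_2^2\le k$. Let
\[
\ell_0=\ln(2/\delta),\qquad a=\sqrt{k\ell_0}+\ln(2d/\delta).
\]

Take $H$ and $y^\circ$ from the case $m=k$ of the proof of Proposition~\ref{prop:core}. We first show that, uniformly over $h\in\mathcal H$,
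\begin{equation}\label{eq:h}
\Big\|\sum_j(g_j-y_j^\circ)h(\eta_j)\Big\|_2\lesssim a.
\end{equation}
Let $U=\|\sum_j((I-H)g)_jh(\eta_j)\|_2$ and $\Theta=\sum_j\|h(\eta_j)\|_2^2$. Given the nodes, $U$ is a $\sqrt\Theta$-Lipschitz function of $g$ with mean at most $\sqrt\Theta$. Also $\E e^\Theta\le e^{2k}$. Therefore $U\le\sqrt\Theta(1+\sqrt{2\xi})$ and $\Theta\le2k+\xi'$, for nonnegative $\xi,\xi'$ that each exceed $t$ with probability at most $e^{-t}$. It follows that
\[
U\le C\big(\sqrt{k\ell_0}\,(1+(\xi-\ell_0)_+)+\xi+\xi'\big)\lesssim a.
\]
Together with Eqs.~\eqref{eq:split} and \eqref{eq:clip}, this proves Eq.~\eqref{eq:h}.

For a measurable $\omega:\Omega^s\to\mathcal B$ and a large absolute constant $C_0$, define
\[
\mathcal R(\omega,h)=\E\Big(\Big\|\sum_j\omega_jX_j-s\E X_1\Big\|-C_0a\Big)_++\E\Big(\Big\|\sum_j\omega_jh(\eta_j)-s\E h\Big\|_2-C_0a\Big)_+.
\]
Let $\pi$ be a probability distribution on finitely many $h_1,\dots,h_q\in\mathcal H$. Apply Lemma~\ref{lem:sym} to $Y_j=(X_j,h_1(\eta_j),\dots,h_q(\eta_j))$ and
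\[
\Gamma(X,x_1,\dots,x_q)=(\|X\|-C_0a)_++\sum_l\pi_l(\|x_l\|_2-C_0a)_+,
\]
and choose $y=y^\circ$ on the right side. By Eqs.~\eqref{eq:linear} and \eqref{eq:h}, the minimizer $\omega$ of least norm satisfies $\sum_l\pi_l\mathcal R(\omega,h_l)\le C\delta a$, with $C$ independent of $\pi$.

The maps $\omega$ form a convex, weakly compact subset of $L_2(\Omega^s;\R^s)$ under the law of the nodes. The function $\mathcal R(\cdot,h)$ is convex and continuous, hence weakly lower semicontinuous. By Fan's minimax theorem \cite{Fan}, a single $\omega$ satisfies $\mathcal R(\omega,h)\le C\delta a$ for all $h\in\mathcal H$.

For this $\omega$ and any admissible $\vb$, both norms in the definition of $\mathcal R$ are at most $Ca$ with probability at least $1-\delta$. The norm of a Hermitian matrix is at most the norm of its leading block plus twice the norm of its last column. So the quantity in Eq.~\eqref{eq:sdp} is at most $Ca/k\le\epsilon$.
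\end{proof}

Unlike Theorem~\ref{thm:main}, this is an existence result: the proof does not give an efficient way to evaluate $\omega$.

\section{Lower Bounds}

We now show that both sample sizes are optimal. Here the weights are arbitrary, and need not have the form in Eq.~\eqref{eq:weights}.

\begin{thm}\label{thm:lower}
There is an absolute $c>0$ with the following property. Let $2\le d\le n$ be integers, $M\ge\max\{16,2d\}$, $0<\epsilon\le1/6$, $0<\delta\le1/8$ and $\lambda=1$.
\begin{enumerate}
\item[(a)] Suppose that $s<cM\epsilon^{-1}(\ln(d/\delta)+\min\{\epsilon^{-1},\sqrt n\})$. Then there is a SILR problem with $n$ columns, $d/2\le s_\lambda\le d+1$ and $\tilde\tau=Mp\ge\tau_\lambda$ for which, with probability greater than $\delta$, no weights satisfy Eq.~\eqref{eq:obj}.
\item[(b)] Suppose that $s<cM\epsilon^{-2}\ln(1/\delta)$. Then there are $\mA$ with $n$ columns and $s_\lambda(\mA)=d/2$, and $\tilde\tau=Mp$, such that any weights not depending on $\vb$ violate Eq.~\eqref{eq:obj} with probability greater than $\delta$ for some admissible $\vb$.
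\end{enumerate}
\end{thm}

\begin{proof}
(a) Take $\vb=0$, and omit its column from the notation. Letting $\|\vx\|_2\to\infty$ shows that Eq.~\eqref{eq:obj} implies Eq.~\eqref{eq:spec}. Given a graph on $\{1,\dots,n\}$ and $\rho>0$, let $(a_\eta)$ consist of $e_1,\dots,e_d$ and one vector $\sqrt\rho(e_i+e_j)$ for each edge $ij$. Set
\[
\mK=\sum_\eta a_\eta a_\eta^T,\qquad p(\eta)=\frac{a_\eta^T(\mK+\mI)^{-1}a_\eta}M,\qquad\vz(\eta)=\frac{a_\eta}{\sqrt{p(\eta)}}.
\]
Assign the remaining probability to a zero row. Then $\tau_\lambda\le Mp$, and each edge has probability at most $2\rho/M$. In both choices below, $\|\mK+\mI\|\le4$ and $d/2\le s_\lambda\le d+1$. Thus Eq.~\eqref{eq:spec} requires $\|\tilde\mK-\mK\|\le4\epsilon$. If an edge $ij$ is not drawn, then $(\tilde\mK-\mK)_{ij}=-\rho$ whatever the weights are.

First take a matching with $\lfloor d/2\rfloor$ edges on $\{1,\dots,d\}$, and $\rho=5\epsilon$. Every edge must be drawn. A given edge is missed with probability at least $(1-10\epsilon/M)^s\ge e^{-20\epsilon s/M}$. Multinomial counts are negatively associated \cite{DR}, so the probability of success is at most $\exp(-\lfloor d/2\rfloor e^{-20\epsilon s/M})$. For this to reach $1-\delta\ge e^{-2\delta}$ we need $e^{20\epsilon s/M}\ge d/(6\delta)\ge(d/\delta)^{1/3}$. Hence $s\ge M\ln(d/\delta)/(60\epsilon)$.

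Next take a star with $\Delta=\min\{n-1,\lfloor(6\epsilon)^{-2}\rfloor\}$ edges, and $\rho=6\epsilon/\sqrt\Delta$. The edges contribute $2\rho\Delta\le2$ to $\Tr\mK$. If $s\le M/(16\rho)$, the expected number of edges drawn is at most $\Delta/8$. With probability at least $3/4$, half or more of them are then missed. In that case the row of $\tilde\mK-\mK$ at the center has norm at least $\rho\sqrt{\Delta/2}>4\epsilon$. Hence we need $s>M\sqrt\Delta/(96\epsilon)$. The larger of the two bounds gives (a).

(b) This is the usual two-point argument for estimating a mean. Construct $\mA$ as above with no edges, and split the zero row into $Q$ equally likely points. Their total probability is at least $1/2$. Let $\vb$ be $Q$ times the indicator of a set $S$ of these points. The leverage function is at most $1/|S|$ on $S$ and is unchanged elsewhere, so $\vb$ is admissible if $|S|\ge2Q/M$.

Include each point in $S$ independently with probability $q$, where $q$ is $q_0=4/M$ or $q_1=(1+4\epsilon)q_0$. As $Q\to\infty$, $|S|/Q\to q$ in probability and $\lambda$ is negligible compared with $\|\vb\|^2$. Suppose that valid weights exist for every $Q$. Since $(1+\epsilon)q_0<(1-\epsilon)q_1$, Eq.~\eqref{eq:obj} at $\vx=0$ shows that $\|\vb_\eta\|_2^2$ distinguishes $q_0$ from $q_1$, with both error probabilities at most $\delta+o(1)$.

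Given the nodes, this test sees at most $s$ independent Bernoulli variables. The relative entropy between the two laws is therefore at most $s(q_1-q_0)^2/(q_0(1-q_0))\le86s\epsilon^2/M$. The two error probabilities of any test add up to at least $\frac12e^{-86s\epsilon^2/M}$ \cite[Lemma 2.6]{Tsy}. Hence $s\ge M\ln(1/(4\delta))/(86\epsilon^2)$, which proves (b).
\end{proof}

\section{Conclusions and Future Work}

We found, up to absolute constants, the number of independent rows needed for a spectral approximation of a SILR problem, both for weights that may use the target and for weights that may not. In both cases a bounded correction of the importance weights is optimal. We made no attempt to obtain good constants, so Eq.~\eqref{eq:old} may remain the better numerical bound when $\epsilon$ is moderate. It would be useful to replace the semidefinite program by a faster procedure, and to make Theorem~\ref{thm:oblivious} constructive. Another question is whether the same sample sizes can be attained when each weight must be fixed as its row arrives.

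\appendix
\section{A Norm Bound for Gaussian Matrix Series}\label{sec:gauss}

Let $A_1,\dots,A_s$ be real symmetric $N\times N$ matrices, and let $G=\sum_ig_iA_i$. Suppose that $\sigma,v>0$ satisfy
\begin{equation}\label{eq:params}
\Big\|\sum_iA_i^2\Big\|\le\sigma^2,\qquad\Big\|\sum_ix_iA_i\Big\|_F\le v\|x\|_2\quad\text{for all }x\in\R^s.
\end{equation}
It follows from \cite{BBvH} that $\E\|G\|\le C(\sigma+v\ln^{3/2}(2N))$. This would put a squared logarithm in Eq.~\eqref{eq:new}. We prove the bound with exponent $1/2$, which diagonal matrices show to be optimal. For independent entries this exponent is due to \cite{BvH}; we do not know of an earlier proof for general covariance.

The proof uses a smoothed version of Lehner's variational formula \cite{Leh} for the spectral edge of a free semicircular series. We recall potentials of this kind from recent work on matrix discrepancy, and claim no priority for the potential itself.

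Let $\cS(B)=\sum_iA_iBA_i$ and $\cS_v(B)=\cS(B)+v^2B$. Both maps are self-adjoint and preserve the semidefinite order.

\begin{lem}\label{lem:cross}
Suppose that $W,Z\succ0$, $\Tr W=1$ and $W=Z\cS_v(W)Z$. Then
\[
\sum_i\Tr(WA_iZA_i)\le\sigma,\qquad\sum_i\big\|\cS_v(ZA_iZ)W^{1/2}\big\|_F^2\le4v^2.
\]
\end{lem}

\begin{proof}
The hypothesis reads $W=Z\cS(W)Z+v^2ZWZ$. Therefore
\begin{equation}\label{eq:three}
\Tr(Z\cS(W)Z)\le1,\qquad v^2ZWZ\preceq W,\qquad v\|Z\|\le1.
\end{equation}
The last inequality follows by testing the second on an eigenvector of $Z$. By the Cauchy--Schwarz inequality,
\[
\sum_i\Tr(WA_iZA_i)=\Tr(\cS(W)Z)\le\big(\Tr\cS(W)\cdot\Tr(Z\cS(W)Z)\big)^{1/2}\le\sigma.
\]

For the second claim, we treat the two parts of $\cS_v$ separately. Consider the linear map on $\R^{N\times N}$ given by
\[
\mathcal L(B)=\cS(ZBZ)W^{1/2}=\sum_j(A_jZ)\,B\,(ZA_jW^{1/2}).
\]
Its squared Hilbert--Schmidt norm is $\Tr(PP')$, where $P$ is the Gram matrix of the $A_jZ$ and $P'$ is the Gram matrix of the $ZA_jW^{1/2}$. By Eqs.~\eqref{eq:params} and \eqref{eq:three},
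\[
\|P\|\le v^2\|Z\|^2\le1,\qquad\Tr P'=\Tr(Z\cS(W)Z)\le1.
\]
So the Hilbert--Schmidt norm of $\mathcal L$ is at most one. Composing it with $x\mapsto\sum_ix_iA_i$, whose operator norm is at most $v$, gives $\sum_i\|\mathcal L(A_i)\|_F^2\le v^2$. For the other part,
\[
\sum_i\|v^2ZA_iZW^{1/2}\|_F^2=v^2\Tr\big(Z\cS(v^2ZWZ)Z\big)\le v^2\Tr(Z\cS(W)Z)\le v^2.
\]
The triangle inequality completes the proof.
\end{proof}

\begin{thm}\label{thm:gauss}
Under Eq.~\eqref{eq:params}, $\E\lambda_{\max}(G)\le3\sigma+2v+v\sqrt{8\ln N}$.
\end{thm}

\begin{proof}
Fix $\theta>0$. For symmetric matrices, define
\[
\Psi(Y)=\theta^{-1}\ln\Tr e^{\theta Y},\qquad\Phi(X)=\min_{Z\succ0}\Psi\big(X+Z^{-1}+\cS_v(Z)\big).
\]
The function $\Psi$ is convex and monotone, and $\lambda_{\max}\le\Psi\le\lambda_{\max}+\theta^{-1}\ln N$. Its gradient $W=e^{\theta Y}/\Tr e^{\theta Y}$ is positive definite with trace one. Its Hessian satisfies
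\[
\nabla^2\Psi(Y)[B,B]\le\theta\int_0^1\Tr(W^tBW^{1-t}B)\,dt\le\theta\|BW^{1/2}\|_F^2.
\]
The function minimized in $\Phi$ is jointly convex in $(X,Z)$, because inversion is operator convex. It tends to infinity as $\|Z\|$ or $\|Z^{-1}\|$ does. Its second derivative in $Z$ along $D\ne0$ is at least $2\Tr(WZ^{-1}DZ^{-1}DZ^{-1})>0$. So the minimizer is unique, and it is smooth in $X$ by the implicit function theorem. Thus $\Phi$ is smooth, convex and Lipschitz.

Fix $X$. Let $Z$ be the minimizer, and let $W$ be the gradient of $\Psi$ at $X+Z^{-1}+\cS_v(Z)$. Stationarity in $Z$ gives $Z^{-1}WZ^{-1}=\cS_v(W)$, which is the hypothesis of Lemma~\ref{lem:cross}. For a symmetric $A$ and small $t$, set
\[
Z_t=(Z^{-1}-tA)^{-1}=Z+tZAZ+t^2ZAZAZ+O(t^3).
\]
Then $\Phi(X+tA)\le\Psi(X+Z^{-1}+\cS_v(Z_t))$, with equality at $t=0$. Comparing second derivatives, and using $Z\cS_v(W)Z=W$, we get
\[
\nabla^2\Phi(X)[A,A]\le2\Tr(WAZA)+\theta\big\|\cS_v(ZAZ)W^{1/2}\big\|_F^2.
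\]
By Lemma~\ref{lem:cross}, $\sum_i\nabla^2\Phi(X)[A_i,A_i]\le2\sigma+4\theta v^2$ for every $X$. Each term is nonnegative, and hence bounded. Gaussian integration by parts now gives
\[
\E\Phi(G)=\Phi(0)+\frac12\int_0^1\E\sum_i\nabla^2\Phi(\sqrt t\,G)[A_i,A_i]\,dt\le\Phi(0)+\sigma+2\theta v^2.
\]
Taking $Z=(\sigma^2+v^2)^{-1/2}I$ shows that $\Phi(0)\le2\sigma+2v+\theta^{-1}\ln N$. Since $\lambda_{\max}(G)\le\Phi(G)$, the theorem follows by taking the infimum over $\theta$.
\end{proof}

To obtain $\ln s_\lambda$ rather than $\ln n$ in the sample size, we need a version with an intrinsic dimension.

\begin{cor}\label{cor:gauss}
Under Eq.~\eqref{eq:params}, let $T=\Tr\sum_iA_i^2\le N\sigma^2$. Then
\[
\E\|G\|\le C\sigma+Cv\sqrt{\ln(2+T/\sigma^2)}.
\]
\end{cor}

\begin{proof}
Assume that $T>0$, and let $V=\sum_iA_i^2$. Let $P$ project onto the eigenvectors of $V$ with eigenvalue greater than $\sigma^4/T$, and let $Q=I-P$. Then $\mathrm{rank}\,P\le T^2/\sigma^4$ and $\|G\|\le\|PGP\|+2\|QG\|$.

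Regard $PGP$ as a matrix on the range of $P$. The series $PGP\oplus(-PGP)$ satisfies Eq.~\eqref{eq:params} with $\sigma$ and $\sqrt2v$. So Theorem~\ref{thm:gauss} gives the required bound on $\E\|PGP\|$.

For the other term, $\|QG\|^2=\|GQG\|$ and $\E GQG\preceq V$. A Gaussian quadratic form $g^TBg$ has variance at most $2\|B\|_F^2$. Applying this to each entry gives
\[
\E\|GQG-\E GQG\|_F^2\le2\sum_{i,j}\|A_iQA_j\|_F^2=2\Tr(QVQV)\le2\sigma^4.
\]
Hence $\E\|QG\|^2\le(1+\sqrt2)\sigma^2$, and the claim follows.
\end{proof}

\end{document}
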